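# A Short Proof of the Error Bounds for Number of Walks and Katz Centrality under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Betzer, Suppakitpaisarn and Hillebrand estimate walk counts and Katz centrality under local differential privacy by a noisy iteration with clipping. We give a short proof of their bias and variance bounds. Their assumption on the clipping factor $X$ implies that, in a graph of maximum degree $D$, at most $DX^{i-1}$ walks of length $i$ start at any node. Their main theorem, on the bias, follows from this count and the triangle inequality, and needs nothing of the noise except that it has mean zero. The variance bounds follow from one linear recursion. The bounds obtained this way are smaller than the original ones and hold for more attenuation factors. We also show that a restriction on the privacy budget, used in the original proof but missing from one statement, cannot be dropped.

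## 1 Introduction

The connections of a social network are sensitive, and published statistics can reveal them. Differential privacy [4] limits this leakage by randomization. In local differential privacy (LDP), users randomize their own reports and need not trust the server. Edge LDP [8] applies this requirement to each bit of a user's adjacency vector.

Long walks are hard to count in this model because no user sees a whole walk. Betzer, Suppakitpaisarn and Hillebrand [1] extend the walks by one edge in each round of communication, and clip the reports to control the noise of the next round. A weighted sum over the rounds estimates Katz centrality [7].

Their analysis follows the error through the nonlinear clipping step. It replaces the Laplacian noise by a one-sided surrogate, argues that this can only increase the bias, and shows by induction that the surrogate process is not clipped from above after the first round. It then solves two coupled recurrences for the bias, which introduces the golden ratio. The variance needs another coupled system, built from three cases of covariance.

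### 1.1 Our Contribution

> We derive the bias and variance theorems of [1], for the same algorithm and with better bounds, from one elementary count of the walks in the input graph.

The count shows that the true values are small, and the clipped values are small by construction. This already proves the bias theorems (Section 4.1). There is no surrogate noise, no recurrence for the bias, and no need to know when clipping occurs. For the variance, we work with standard deviations, which satisfy a linear recursion that the same count solves (Section 4.2). The extra hypothesis $X^2/D+X\le X^2$ of [1] is never used.

One statement needs a correction. Theorem 4.1 of [1] is printed without the hypothesis $S/\epsilon\ge1$, where $S$ is the number of rounds and $\epsilon$ is the privacy budget. Its proof uses that hypothesis, and the unrestricted statement is false. Section 4.3 determines the threshold on $S/\epsilon$ up to a factor of two.

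### 1.2 Related Works

The closest work is [1], and we know of no proof of these bounds other than its authors' own. Theorem numbers and comments refer to the October 2023 preprint, which we have not compared with the conference text.

Two ingredients come from [1]. The recurrence in our Lemma 4.3 is the one used in their Lemma 4.3 for the surrogate process. We apply it to the true counts with different initial values, and observe that this makes the rest of the bias analysis unnecessary. The observation that clipping does not increase variance is also used there, and our triangle inequality for standard deviations is their Cauchy–Schwarz step in square-root form.

Devroye et al. [3, Lemma 5] prove a related bound on the total number of walks in graphs of small degeneracy. Hu, Wang and Dong [6] analyze the private iteration without clipping as an estimator of the total number of walks. Chen and Peng [2] give interactive algorithms for counting any fixed subgraph. The last two papers concern different estimators. The use of clipping in [1] was motivated by Epasto et al. [5].

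## 2 Preliminaries

### 2.1 Notations

Let $G$ be a graph on $[n]=\{1,\dots,n\}$ with adjacency matrix $A$ and maximum degree $D$. The set of neighbors of $v$ is $\eta(v)$. We write $\mathbf 1$ for the all-ones vector and $\|x\|=\max_v|x[v]|$, so that $\|Ax\|\le D\|x\|$. Inequalities between vectors, and scalar functions of vectors, are taken entry by entry. The golden ratio is $\phi=(1+\sqrt5)/2$.

The Laplacian distribution $Lap(\delta)$ has mean $0$, mean absolute value $\delta$ and variance $2\delta^2$. We write $\mathrm{sd}$ for standard deviation.

### 2.2 Number of Walks and Katz Centrality

Let $P^{(i)}=A^i\mathbf 1$. Then $P^{(i)}[v]$ is the number of walks of length $i$ from $v$. These walks are called paths in the preprint [1]. For an attenuation factor $\alpha>0$, the Katz centrality vector is
$$Katz=\sum_{i\ge1}\alpha^iP^{(i)}.$$

## 3 The Estimator of Katz Centrality and Number of Walks

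Algorithm 2 of [1] takes $\alpha$, a clipping factor $X>0$, a privacy budget $\epsilon>0$ and a number of rounds $S\ge1$. Throughout, we put
$$s=S/\epsilon.$$

**Algorithm [1].** Start with $\widetilde K^{(0)}=\mathbf 1$ and $\widetilde{Katz}=0$. In round $i=1,\dots,S$, the server broadcasts $\widetilde K^{(i-1)}$, and each user $v$ does the following.

1. Compute $\alpha\sum_{u\in\eta(v)}\widetilde K^{(i-1)}[u]+Lap\big(2\alpha s\|\widetilde K^{(i-1)}\|\big)$, with fresh noise.
2. Add this value to $\widetilde{Katz}[v]$.
3. Clip the value to $[-(\alpha X)^i,(\alpha X)^i]$ and report the result as $\widetilde K^{(i)}[v]$.

With $\alpha=1$, the vector $\widetilde K^{(i)}$ estimates $P^{(i)}$. The algorithm is unchanged, so its privacy is unaffected, and we discuss only its accuracy.

Let $\alpha^iz_i$ and $\alpha^iy_i$ be the vectors of round $i$ before and after clipping, and let $c_i$ denote clipping to $[-X^i,X^i]$. The algorithm then reads
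$$y_0=\mathbf 1,\qquad z_i=Ay_{i-1}+\xi_i,\qquad y_i=c_i(z_i),\qquad \widetilde{Katz}=\sum_{i=1}^S\alpha^iz_i. \tag{1}$$
Here $\xi_i[v]=2s\|y_{i-1}\|\lambda_{i,v}$, where $\lambda_{i,v}\sim Lap(1)$ is independent of the earlier rounds. Directly from these definitions,
$$\|y_i\|\le X^i\quad(0\le i\le S),\qquad \mathbb E\,\xi_i=0,\qquad \mathrm{sd}(\xi_i[v])\le\sqrt8\,sX^{i-1}. \tag{2}$$

## 4 Theoretical Analysis of the Algorithm

We keep the standing assumption of [1]. At most $N$ nodes have degree greater than $d$, where $N,d\ge0$, and
$$NX+Dd\le X^2,\qquad X\le D. \tag{3}$$

### 4.1 Bias of the Algorithm

#### 4.1.1 Main Theorem

**Theorem 4.1.** *Let $\alpha=1$ and $1\le i\le S$. For every outcome of the noise,*
$$\|P^{(i)}-\widetilde K^{(i)}\|\le2DX^{i-1}.$$
*In particular, if $S/\epsilon\ge1$, then*
$$\max_v\mathbb E\big[P^{(i)}[v]-\widetilde K^{(i)}[v]\big]\le2(\phi X)^{i-1}D\,\frac S\epsilon. \tag{4}$$

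**Theorem 4.2.** *If $\alpha<1/X$, then the Katz series converges and, for all $S$ and $\epsilon$,*
$$\big\|Katz-\mathbb E\,\widetilde{Katz}\big\|\le\frac{2\alpha^2DX}{1-\alpha X}.$$
*In particular, if $\alpha<1/(\phi X)$ and $S/\epsilon\ge1$, then*
$$\max_v\mathbb E\big[Katz[v]-\widetilde{Katz}[v]\big]\le\frac{\alpha S}{\epsilon}\left(1+\frac{2\alpha\phi DX}{1-\alpha\phi X}\right). \tag{5}$$

Inequalities (4) and (5) are the conclusions of Theorems 4.1 and 4.2 of [1]. Each follows from the display before it because $\phi\ge1$ and $S/\epsilon\ge1$.

#### 4.1.2 Proofs

**Lemma 4.3.** *For all $i\ge0$, we have $\|P^{(i)}\|\le DX^{i-1}$.*

*Proof.* For $i=0$ the claim is $X\le D$, and for $i=1$ it is the definition of $D$. Let $i\ge2$ and fix the starting node. The first step of a walk goes either to one of at most $N$ nodes of degree greater than $d$, or to one of at most $D$ other nodes. In the latter case there are at most $d$ choices for the second step. By induction and (3),
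$$\|P^{(i)}\|\le N\|P^{(i-1)}\|+Dd\,\|P^{(i-2)}\|\le DX^{i-3}(NX+Dd)\le DX^{i-1}.\qquad\square$$

*Proof of Theorem 4.1.* By Lemma 4.3 and (2),
$$\|P^{(i)}-y_i\|\le DX^{i-1}+X^i\le2DX^{i-1}.\qquad\square$$

*Proof of Theorem 4.2.* The series converges by Lemma 4.3. The noise has mean zero, so $\mathbb Ez_1=P^{(1)}$ and $\|\mathbb Ez_i\|=\|A\,\mathbb Ey_{i-1}\|\le DX^{i-1}$. Putting $z_i=0$ for $i>S$, we obtain
$$\big\|Katz-\mathbb E\,\widetilde{Katz}\big\|\le\sum_{i\ge2}\alpha^i\big(\|P^{(i)}\|+\|\mathbb Ez_i\|\big)\le\sum_{i\ge2}2\alpha^iDX^{i-1}=\frac{2\alpha^2DX}{1-\alpha X}.\qquad\square$$

This completes the proof of the main theorem. It also shows a limitation of (4): when $S/\epsilon\ge1$, Lemma 4.3 implies that the constant estimator $0$ satisfies it too.

### 4.2 Variance of the Algorithm

#### 4.2.1 Theorems

Let $L=\max(ND,X^2)$ as in [1], and define
$$\Delta_i=X^{i-1}+(i-1)DX^{i-2}.$$

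**Theorem 4.4.** *Let $\alpha=1$ and $1\le i\le S$. Then*
$$\max_v\mathrm{Var}\big[\widetilde K^{(i)}[v]\big]\le\frac{8S^2\Delta_i^2}{\epsilon^2}\le\frac{32S^2D^2(4L)^{i-2}}{\epsilon^2}.$$

**Theorem 4.5.** *If $\alpha<1/X$, then*
$$\max_v\mathrm{Var}\big[\widetilde{Katz}[v]\big]\le\frac{8S^2}{\epsilon^2}\left(\frac{\alpha}{1-\alpha X}+\frac{\alpha^2D}{(1-\alpha X)^2}\right)^2.$$
*If $\alpha<1/(2\sqrt L)$, the right side is at most*
$$\frac{8S^2\alpha^2D^2}{L\epsilon^2(1-2\alpha\sqrt L)^2}.$$

Enlarging $D^2$ to $D^2+X^2$ in the last bound of each theorem gives Theorems 4.4 and 4.5 of [1]. At the endpoint $\alpha=1/(2\sqrt L)$, which [1] allows, that bound is infinite. The base of the exponential in the variance bound drops from $4L$ to $X^2$.

#### 4.2.2 Proofs

**Lemma 4.6.** *Let $b\ge0$. If $r_0=0$ and $r_i\le Ar_{i-1}+bX^{i-1}\mathbf 1$ for $1\le i\le S$, then $r_i\le b\Delta_i\mathbf 1$ for $1\le i\le S$.*

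*Proof.* The entries of $A$ are nonnegative, so iterating gives $r_i\le b\sum_{j=1}^iX^{j-1}P^{(i-j)}$. The term $j=i$ of the sum is $X^{i-1}\mathbf 1$. By Lemma 4.3, every other term is at most $DX^{i-2}\mathbf 1$. $\square$

*Proof of Theorems 4.4 and 4.5.* For square-integrable random variables, independent or not, $\mathrm{sd}(U+V)\le\mathrm{sd}(U)+\mathrm{sd}(V)$. Since $c_i$ is 1-Lipschitz, we also have
$$\mathrm{Var}[c_i(U)]\le\mathbb E\big[(c_i(U)-c_i(\mathbb EU))^2\big]\le\mathrm{Var}[U].$$
Put $r_0=0$ and $r_i[v]=\mathrm{sd}(z_i[v])$. These two facts, with (1) and (2), give $r_i\le Ar_{i-1}+\sqrt8\,sX^{i-1}\mathbf 1$. By Lemma 4.6,
$$\mathrm{sd}(y_i[v])\le\mathrm{sd}(z_i[v])\le\sqrt8\,s\Delta_i,\qquad\text{and hence}\qquad \mathrm{sd}\big(\widetilde{Katz}[v]\big)\le\sqrt8\,s\sum_{i\ge1}\alpha^i\Delta_i.$$
For $\alpha<1/X$, the last sum equals $\alpha/(1-\alpha X)+\alpha^2D/(1-\alpha X)^2$. This proves the first bound of each theorem.

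For the second bounds, we claim that
$$\Delta_i\le\frac D{\sqrt L}\,(2\sqrt L)^{i-1}. \tag{6}$$
For $i=1$ this says $L\le D^2$, which holds because (3) gives $N\le X\le D$. For $i\ge2$, we have $\Delta_i\le iDX^{i-2}\le2^{i-1}D(\sqrt L)^{i-2}$.

Squaring (6) completes Theorem 4.4. For $\alpha<1/(2\sqrt L)$, it also gives
$$\sum_{i\ge1}\alpha^i\Delta_i\le\frac{\alpha D}{\sqrt L\,(1-2\alpha\sqrt L)},$$
which completes Theorem 4.5. $\square$

### 4.3 Bias of the Algorithm with a Large Privacy Budget

We now examine (4) when $S/\epsilon<1$. None of the proofs above depends on this section.

**Theorem 4.7.** *Let $\alpha=1$. For all $\epsilon>0$, $1\le i\le S$ and $v\in[n]$,*
$$\mathbb E\big[P^{(i)}[v]-\widetilde K^{(i)}[v]\big]\le\Big(1-\frac XD\Big)P^{(i)}[v]+\frac S\epsilon\,\Delta_i. \tag{7}$$
*Inequality (4) holds for all $1\le i\le S$ if $S/\epsilon\ge1-X/D$. It fails for $i=1$ if $S/\epsilon<\frac12(1-X/D)$.*

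*Proof.* Let $q_i=(X/D)P^{(i)}$ and write $t^+=\max(t,0)$. Then $q_i=Aq_{i-1}$, and $q_i\le X^i\mathbf 1$ by Lemma 4.3. Whenever clipping lowers a value, it lowers it to $X^i$. Therefore
$$(q_i-y_i)^+\le(q_i-z_i)^+\le A(q_{i-1}-y_{i-1})^++(-\xi_i)^+.$$
We have $(q_0-y_0)^+=0$ and $\mathbb E[(-\xi_i[v])^+]=s\,\mathbb E\|y_{i-1}\|\le sX^{i-1}$. Lemma 4.6 gives $\mathbb E[(q_i-y_i)^+]\le s\Delta_i\mathbf 1$, and (7) follows.

Next, $X\ge1$. Indeed, if $d<D$, then a node of degree $D$ forces $X\ge N\ge1$. Otherwise $X^2\ge Dd\ge D^2\ge1$. Thus $\Delta_i\le iDX^{i-1}$, and for $s\ge1-X/D$ the right side of (7) is at most $(i+1)sDX^{i-1}$. Bernoulli's inequality gives $i+1\le2(3/2)^{i-1}\le2\phi^{i-1}$, which proves (4).

Finally, a node $v$ of degree $D$ always has $P^{(1)}[v]-y_1[v]\ge D-X$. This exceeds the right side $2Ds$ of (4) when $s<\frac12(1-X/D)$. $\square$

For example, take an integer $X\ge3$ and the star with $D=X^2-X$ leaves, with $N=d=1$. All printed hypotheses of Theorem 4.1 of [1] hold, but (4) fails whenever $S/\epsilon<1/4$.

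## 5 Conclusion

The condition $NX+Dd\le X^2$, introduced in [1] to choose the clipping factor, bounds the number of walks in the graph itself. Given that bound, the bias theorems follow from the triangle inequality, and the variance theorems follow from one linear recursion. Both Katz guarantees extend to every attenuation factor $\alpha<1/X$.
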